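# A DIMENSION-FREE HELLY THEOREM FOR BILEVEL MULTIPLE-SETS SPLIT EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many lower-level problems are needed to solve a bilevel multiple-sets split equilibrium problem to a given accuracy. The upper level is a variational inequality for a continuous $\beta$-strongly monotone operator $B$ on a real Hilbert space. The lower level is expressed by finitely many convex 1-Lipschitz constraints with a feasible point $z$, and $r=\|Bz\|/\beta$. We prove that one can keep at most $4r^2/\varepsilon^2$ constraints, each relaxed by less than $\varepsilon$, so that the exact solution of the reduced problem violates no constraint by more than $\varepsilon$. The bound does not involve the dimension, the number of constraints, or a Lipschitz constant of $B$. It cannot be lowered below $r^2/\varepsilon^2-1$, and without the relaxation no bound in terms of $r/\varepsilon$ exists. A parallel method finds such a reduction in $O(r^2/\varepsilon^2)$ rounds, given values and subgradients of the constraints and exact solutions of auxiliary variational inequalities. For randomly sampled constraints, the method yields a dimension-free scenario bound of optimal order.

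**Keywords.** Bilevel problems; Helly theorem; Parallel methods; Scenario approach; Split equilibrium problems.

## 1. INTRODUCTION

The *split feasibility problem* of Censor and Elfving [1] asks for a point of a convex set whose image under a linear operator lies in a second convex set. Its *multiple-sets* version [2] allows many sets in each space, as is needed in radiation treatment planning. Both are instances of the split inverse problem of [3]. Quy [4] combined a split constraint with an *equilibrium problem* [5] and selected one solution by means of an upper-level variational inequality.

Gibali and Suleiman [6] extended this model to many lower-level problems. Let $H$ and $H_2$ be real Hilbert spaces and let $A:H\to H_2$ be a nonzero bounded linear operator. Let $C_1,\dots,C_N\subset H$ and $Q_1,\dots,Q_M\subset H_2$ be closed and convex. For pseudomonotone bifunctions $f_i$, put
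$$E_i=\{x\in C_i: f_i(x,y)\ge0\ \ \forall y\in C_i\},\qquad \Omega=\Big\{x\in\bigcap_{i}E_i: Ax\in\bigcap_jQ_j\Big\}.$$
Given a strongly monotone operator $B$, the *bilevel multiple-sets split equilibrium problem* (BMSSEP) is to
$$\text{find } x^*\in\Omega\ \text{ such that }\ \langle Bx^*,y-x^*\rangle\ge0,\quad\forall y\in\Omega. \tag{1.1}$$
For Lipschitz continuous $B$, a norm convergence theorem for a parallel method is given in [6]. Each iteration of that method treats all $N$ bifunctions and projects onto the full intersections $\bigcap_iC_i$ and $\bigcap_jQ_j$.

This leads to a question about the problem itself: *how many of the $N+M$ lower-level problems matter?* To make it precise, write $\Omega=\{x:g_i(x)\le0,\ i=1,\dots,m\}$ with convex 1-Lipschitz functions $g_i$, such as distances (see Remark 3.1). Put $g=\max\{0,g_1,\dots,g_m\}$.

**Definition 1.1.** An *$\varepsilon$-core* is a set $I\subset\{1,\dots,m\}$, together with *margins* $a_i\in[0,\varepsilon]$, such that the variational inequality for $B$ over $\{y:g_i(y)\le a_i,\ i\in I\}$ has a solution $x$ with $g(x)\le\varepsilon$.

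Such an $x$ solves exactly a copy of (1.1) in which every constraint has been relaxed by at most $\varepsilon$, and the constraints in $I$ suffice to verify its optimality.

Two kinds of answers are known. In $\mathbb R^d$, a strongly monotone variational inequality with convex constraints has at most $d$ support constraints. Paccagnan and Campi [7] used this to extend the scenario approach of [8] to variational inequalities. Such bounds say nothing in infinite dimensions.

The second kind is dimension-free but concerns minimization. If $Bx=x-p$, then imposing a constraint that is violated by $\varepsilon$ increases the squared distance from $p$ to the feasible set by at least $\varepsilon^2$. Hence about $d(p,\Omega)^2/\varepsilon^2$ constraints suffice, with zero margins. Results of this type include the no-dimension Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [9] and the theory of coresets [10, 11].

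A general operator $B$ has no objective function that could play the role of the squared distance. The same difficulty occurs for nested Galerkin approximations, where only weakened Pythagorean inequalities are available [12, 13] and the increments need not be square summable [14]. Recent methods for constrained and hierarchical variational inequalities [15, 16, 17] come with rates for gap functions and feasibility. We know of no earlier dimension-free bound on the size of a core for general strongly monotone operators.

The purpose of this paper is to give the sharp order of that bound. Let $B$ be continuous and $\beta$-strongly monotone, and let $\|Bz\|\le\beta r$ for some $z\in\Omega$. We prove that **there is always an $\varepsilon$-core with at most $4r^2/\varepsilon^2$ elements** (Theorem 3.1). Up to the factor 4, every such operator therefore behaves like the nearest point problem. The margins are essential: without them, arbitrarily many constraints may be needed for fixed $r$ and $\varepsilon$ (Example 4.2).

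The proof samples the Lagrange multipliers by Maurey's method [18]. One sampling gives only the order $r^4/\varepsilon^4$. The new step is to impose the sampled constraints permanently, absorbing them into the upper level, and to treat the sampling error as a smaller problem of the same kind at a slightly larger margin.

A constructive version of this idea is a parallel method (Theorem 3.3). It gives in turn a scenario theorem for arbitrary convex 1-Lipschitz constraints (Theorem 3.4). Earlier dimension-free scenario bounds with margins concern structured classes of optimization problems [19] and support vector machines [20].

Section 2 collects the tools. Section 3 contains the theorems and their proofs. Section 4 gives examples, including those that show sharpness, and Section 5 concludes.

## 2. PRELIMINARIES

Let $K\subset H$ be nonempty, closed and convex. Its normal cone at $x\in K$ is $N_K(x)=\{\nu:\langle\nu,y-x\rangle\le0\ \forall y\in K\}$. We write $\mathrm{VI}(B,K)$ for the problem of finding $x\in K$ with $0\in Bx+N_K(x)$. An operator $B:H\to H$ is *$\beta$-strongly monotone*, with $\beta>0$, if
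$$\langle Bx-By,x-y\rangle\ge\beta\|x-y\|^2,\quad\forall x,y\in H,$$
and *monotone* if this holds with $\beta=0$.

If $B$ is continuous and monotone and $K$ is bounded, then $\mathrm{VI}(B,K)$ has a solution. If $B$ is continuous and strongly monotone, it has exactly one solution for every $K$, denoted by $x(K)$; see [21, Chapter III]. We use the dual gap function
$$\Gamma(z,K)=\sup_{y\in K}\langle By,z-y\rangle,$$
which is convex and lower semicontinuous in $z$.

**Lemma 2.1.** *Let $B$ be continuous and monotone, let $z\in K$, and let $w\in Bz+N_K(z)$ in (a) and (b).*

*(a) $\Gamma(z,K)\le\|w\|\operatorname{diam}K$ if $K$ is bounded.*

*(b) If $B$ is $\beta$-strongly monotone, then $\Gamma(z,K)\le\|w\|^2/(4\beta)$.*

*(c) If $B$ is $\beta$-strongly monotone, then $\|z-x(K)\|^2\le4\Gamma(z,K)/\beta$.*

*Proof.* For $y\in K$,
$$\langle By,z-y\rangle\le\langle Bz,z-y\rangle-\beta\|z-y\|^2\le\langle w,z-y\rangle-\beta\|z-y\|^2,$$
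with $\beta=0$ in the monotone case. This gives (a) and (b). For (c), let $x=x(K)$ and $y=(x+z)/2$. Then
$$\Gamma(z,K)\ge\langle By,y-x\rangle\ge\langle Bx,y-x\rangle+\beta\|y-x\|^2\ge\tfrac\beta4\|z-x\|^2.\qquad\square$$

**Lemma 2.2** (multiplier rule; see [22, Chapters 16 and 27]). *Let $g_1,\dots,g_m$ be continuous and convex, and suppose that some $z\in K$ satisfies $g_i(z)<b$ for all $i$. If $x$ solves $\mathrm{VI}(B,K\cap\{g_i\le b\ \forall i\})$, then*
$$Bx+\nu+\sum_i\lambda_iu_i=0$$
*for some $\nu\in N_K(x)$, $u_i\in\partial g_i(x)$ and $\lambda_i\ge0$, where $\lambda_i=0$ unless $g_i(x)=b$.*

**Lemma 2.3** (Maurey [18]). *Let $u=\sum_i\theta_iu_i$ be a convex combination of vectors with $\|u_i\|\le1$. For every $k\ge1$ there are indices $i_1,\dots,i_k$ of positive weight such that $\|u-\frac1k\sum_ju_{i_j}\|\le k^{-1/2}$.*

Indeed, if the indices are drawn independently with probabilities $\theta_i$, the expected squared error is at most $1/k$.

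We call $x$ an *$\varepsilon$-solution* of (1.1) if $g(x)\le\varepsilon$ and $\langle Bx,y-x\rangle\ge0$ for all $y\in\Omega$. The solution attached to an $\varepsilon$-core is an $\varepsilon$-solution.

**Lemma 2.4.** *Let $B$ be continuous and $\beta$-strongly monotone, let $\Omega\ne\emptyset$, and put $x^*=x(\Omega)$. If $x_n$ is an $\varepsilon_n$-solution and $\varepsilon_n\to0$, then $x_n\to x^*$ in norm.*

*Proof.* Since $\langle Bx_n,x^*-x_n\rangle\ge0$, we have $\beta\|x_n-x^*\|^2\le\langle Bx^*,x^*-x_n\rangle$. Hence $\{x_n\}$ is bounded. Its weak cluster points lie in $\Omega$, because $g$ is weakly lower semicontinuous. Therefore $\limsup_n\langle Bx^*,x^*-x_n\rangle\le0$. $\square$

## 3. MAIN RESULTS

**Assumption 3.1.**

- (A1) $B:H\to H$ is continuous and $\beta$-strongly monotone.
- (A2) $g_1,\dots,g_m:H\to\mathbb R$ are convex and 1-Lipschitz.
- (A3) $r\ge0$, and some $z_0\in\Omega$ satisfies $\Gamma(z_0,H)\le\beta r^2/4$.

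By Lemma 2.1(b), condition (A3) holds whenever $\|Bz_0\|\le\beta r$ for some $z_0\in\Omega$. For $Bx=x-p$, one can take $\beta=1$ and $r=d(p,\Omega)$.

**Remark 3.1.** Suppose that each $f_i$ is pseudomonotone, vanishes on the diagonal, is upper semicontinuous in its first argument, and is convex and lower semicontinuous in its second. Then
$$E_i=\{x\in C_i:f_i(y,x)\le0\ \ \forall y\in C_i\},$$
so $E_i$ is closed and convex [23]. Thus a consistent BMSSEP satisfies (A2) with $m=N+M$ and
$$g_i(x)=d(x,E_i),\qquad g_{N+j}(x)=d(Ax,Q_j)/\|A\|.$$
If each $f_i(y,\cdot)$ is given as a convex $L_i$-Lipschitz function on $H$, one may replace $d(\cdot,E_i)$ by the two functions $d(\cdot,C_i)$ and $L_i^{-1}\sup_{y\in C_i}f_i(y,\cdot)$.

The next lemma is the basic step. It replaces all the constraints by $k$ of them, at the cost of a higher level and a residual.

**Lemma 3.1.** *Assume (A2). Let $B$ be continuous and monotone, and let $K$ be closed and convex. Suppose that $B$ is strongly monotone or $K$ is bounded. Let $z\in K$ satisfy $g(z)\le a$, and let $\eta>0$ and $k\ge1$. Then there is a set $J$ of at most $k$ indices such that, with*
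$$K'=K\cap\{g_i\le a+\eta,\ i\in J\},$$
*there exist $z'\in K'$ and $w'\in Bz'+N_{K'}(z')$ satisfying*
$$g(z')\le a+\eta,\qquad\|w'\|\le\frac{\Gamma(z,K)}{\eta\sqrt k}.$$

*Proof.* Let $z'$ solve $\mathrm{VI}(B,K\cap\{g\le a+\eta\})$. Lemma 2.2 applies with the Slater point $z$ and gives
$$Bz'+\nu+\sum_i\lambda_iu_i=0 .$$
Put $\Lambda=\sum_i\lambda_i$. If $\lambda_i>0$, then $\langle u_i,z'-z\rangle\ge g_i(z')-g_i(z)\ge\eta$. Since $\langle\nu,z-z'\rangle\le0$, we obtain
$$\Lambda\eta\le\sum_i\lambda_i\langle u_i,z'-z\rangle=\langle Bz'+\nu,z-z'\rangle\le\langle Bz',z-z'\rangle\le\Gamma(z,K). \tag{3.1}$$

If $\Lambda=0$, take $J=\emptyset$ and $w'=0$. Otherwise apply Lemma 2.3 with the weights $\lambda_i/\Lambda$, noting that $\|u_i\|\le1$ by (A2). Put $J=\{i_1,\dots,i_k\}$ and
$$w'=Bz'+\nu+\frac\Lambda k\sum_{j=1}^ku_{i_j}.$$
Then $\|w'\|\le\Lambda/\sqrt k$, and (3.1) gives the stated bound. Each selected constraint is active at $z'$, so $u_{i_j}\in N_{K'}(z')$. Also $\nu\in N_K(z')\subset N_{K'}(z')$. Hence $w'\in Bz'+N_{K'}(z')$. $\square$

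**Theorem 3.1.** *Under Assumption 3.1, for every $\varepsilon>0$ there is an $\varepsilon$-core with at most $4r^2/\varepsilon^2$ elements. Its margins can be taken from $\{(1-2^{-t})\varepsilon:t\ge1\}$.*

*Proof.* Put $\tau_t=2^{-t}\varepsilon$ and $D_0=r^2/\varepsilon^2$. As long as $D_t>1$, define
$$k_t=\lceil2D_t\rceil,\qquad D_{t+1}=D_t^2/k_t\le D_t/2 .$$
Let $T$ be the first index with $D_T\le1$. For $t\le T$ we construct closed convex sets $K_t$ and points $z_t\in K_t$ such that
$$g(z_t)\le\varepsilon-\tau_t,\qquad\Gamma(z_t,K_t)\le\tfrac\beta4\tau_t^2D_t. \tag{3.2}$$

For $t=0$, take $K_0=H$ and the point $z_0$ of (A3). Given (3.2) for some $t<T$, apply Lemma 3.1 with $a=\varepsilon-\tau_t$, $\eta=\tau_{t+1}$ and $k=k_t$. It produces a set $K_{t+1}$, obtained from $K_t$ by adding at most $k_t$ constraints with margin $\varepsilon-\tau_{t+1}$. It also produces $z_{t+1}\in K_{t+1}$ with $g(z_{t+1})\le\varepsilon-\tau_{t+1}$, and a residual of norm at most
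$$\frac{\beta\tau_t^2D_t}{4\tau_{t+1}\sqrt{k_t}}=\beta\tau_{t+1}\sqrt{D_{t+1}} .$$
Lemma 2.1(b) now gives (3.2) for $t+1$.

Let $x=x(K_T)$. By Lemma 2.1(c), $\|x-z_T\|\le\tau_T\sqrt{D_T}\le\tau_T$. Since $g$ is 1-Lipschitz, $g(x)\le\varepsilon$. Thus the constraints defining $K_T$ form an $\varepsilon$-core. An index that was selected more than once keeps its smallest margin.

It remains to count. If $T=0$, the core is empty. Otherwise, for $t<T$,
$$k_t+4D_{t+1}-4D_t=\frac{(k_t-2D_t)^2}{k_t}<\frac1{2D_t}.$$
Since $D_t>2^{T-1-t}$, the right-hand sides sum to less than $1$. Moreover,
$$D_T>\frac{D_{T-1}^2}{2D_{T-1}+1}>\frac13 .$$
Summing over $t$ gives $\sum_{t<T}k_t<4D_0-\frac43+1<4D_0$. $\square$

Consistency of the whole family can be replaced by consistency of its small subfamilies, as in Helly's theorem. For $Bx=x-p$ and distance functions $g_i$, the next result recovers [9, Theorem 1.2] up to a constant factor.

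**Corollary 3.1.** *Assume (A1) and (A2), and let $k\ge r^2/\varepsilon^2$ be a positive integer. Suppose that every family of at most $k$ of the sets $\{g_i\le0\}$ has a common point $z$ with $\|Bz\|\le\beta r$. Then there is a $2\varepsilon$-core with at most $4r^2/\varepsilon^2$ elements.*

*Proof.* Let $p=x(H)$ and $Z=\{z:\Gamma(z,H)\le\beta r^2/4\}$. This set is closed and convex. By Lemma 2.1, it contains every $z$ with $\|Bz\|\le\beta r$ and lies in the ball of radius $r$ about $p$.

Start with $I_0=\emptyset$, and let $y_j$ be the projection of $p$ onto $Z\cap\{g_i\le0,\ i\in I_j\}$. If $g(y_j)>\varepsilon$, form $I_{j+1}$ by adding an index $i$ with $g_i(y_j)>\varepsilon$. For $j<k$ the new set is nonempty, and
$$\|y_{j+1}-p\|^2\ge\|y_j-p\|^2+\|y_{j+1}-y_j\|^2>\|y_j-p\|^2+\varepsilon^2 .$$
This cannot happen $k$ times. So some $y_j\in Z$ satisfies $g(y_j)\le\varepsilon$. Now apply Theorem 3.1 to the functions $g_i-\varepsilon$, with $z_0=y_j$. $\square$

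Strong monotonicity can be dropped if we allow a small perturbation of $B$ and a logarithmic factor.

**Theorem 3.2.** *Assume (A2). Let $B$ be continuous and monotone, and let $X$ be a closed convex set of diameter at most $R$, where $R>0$. Let $z_0\in\Omega\cap X$, $\varepsilon>0$ and $0<\delta<\|Bz_0\|$, and put $T=\lceil\log_2(\|Bz_0\|/\delta)\rceil$. Then there are a set $I$ with*
$$|I|\le T\,\lceil4T^2R^2/\varepsilon^2\rceil,$$
*margins $a_i\in(0,\varepsilon]$, and a vector $w$ with $\|w\|\le\delta$, such that $\mathrm{VI}(B-w,\ X\cap\{g_i\le a_i,\ i\in I\})$ has a solution $x$ with $g(x)\le\varepsilon$.*

*Proof.* Start from $K_0=X$, $z_0$ and $w_0=Bz_0$. Apply Lemma 3.1 $T$ times, with $\eta=\varepsilon/T$ and $k=\lceil4R^2/\eta^2\rceil$. By Lemma 2.1(a),
$$\|w_{t+1}\|\le\frac{R\|w_t\|}{\eta\sqrt k}\le\frac12\|w_t\|,$$
and $g(z_t)\le t\eta$. Take $x=z_T$ and $w=w_T$. $\square$

Lemma 3.1 uses the multipliers of a problem that contains all the constraints. The following method needs only first-order information about them.

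Put $g_0\equiv0$. In a *round* at a point $v$, the processors evaluate $g_1(v),\dots,g_m(v)$ in parallel. A coordinator *selects* the least $i\in\{0,\dots,m\}$ with $g_i(v)=g(v)$ and receives some $u\in\partial g_i(v)$.

**Algorithm 3.1.**

**Initialization:** Given $\varepsilon>0$ and $r$ from (A3), put $K_0=H$. Let $T$ be the least integer $t\ge0$ with $2^{-t}r\le\varepsilon$. Set
$$r_t=4^{-t}r,\qquad\tau_t=2^{-t}\varepsilon,\qquad\Lambda_t=\frac{17\beta r_t^2}{16\tau_t},\qquad n_t=\Big\lceil\frac{578\,r_t^2}{\tau_t^2}\Big\rceil-1 .$$

**Iterative steps:** For $t=0,\dots,T-1$, do the following.

**Step 1:** Compute $v_0=x(K_t)$.

**Step 2:** For $s=1,\dots,n_t$, perform a round at $v_{s-1}$, obtaining $i_s$ and $u_s$. Put $\ell_s(y)=g(v_{s-1})+\langle u_s,y-v_{s-1}\rangle$. Let $v_s$ solve the variational inequality over $K_t$ for the operator
$$v\mapsto Bv+\Lambda_tu_s+\beta(s-1)(v-v_{s-1}).$$

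**Step 3:** With $\theta_s=2s/(n_t(n_t+1))$, put $z_{t+1}=\sum_s\theta_sv_s$ and $\bar\ell=\sum_s\theta_s\ell_s$. Compute $g(z_{t+1})$ in one more round.

**Step 4:** Update by one of the following rules, fixed in advance:

- (a) $K_{t+1}=K_t\cap\{y:g_{i_s}(y)\le g(z_{t+1}),\ s=1,\dots,n_t\}$;
- (b) $K_{t+1}=K_t\cap\{y:\bar\ell(y)\le g(z_{t+1})\}$.

**Output:** $x=x(K_T)$.

Step 2 is a proximal subgradient method with the weighted averaging of [24], and (b) is an aggregate cut in the sense of [25]. The important choice is the level $g(z_{t+1})$ in Step 4. It makes the penalty term in the next estimate nonnegative on $K_{t+1}$, while keeping $z_{t+1}$ in that set.

**Lemma 3.2.** *Assume (A1) and (A2). In stage $t$, every $y\in K_t$ satisfies*
$$\langle By,z_{t+1}-y\rangle+\Lambda_t\big(g(z_{t+1})-\bar\ell(y)\big)\le\frac{8\Lambda_t^2}{\beta(n_t+1)}\le\frac\beta4r_{t+1}^2. \tag{3.3}$$

*Proof.* Write $\Lambda=\Lambda_t$, $n=n_t$ and $d_s=\|v_s-v_{s-1}\|$. By the definition of $v_s$,
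$$\langle Bv_s+\Lambda u_s+\beta(s-1)(v_s-v_{s-1}),\,v_s-y\rangle\le0 .$$
We treat the three terms by
$$\langle Bv_s,v_s-y\rangle\ge\langle By,v_s-y\rangle+\beta\|v_s-y\|^2,$$
$$\langle u_s,v_s-y\rangle=\ell_s(v_s)-\ell_s(y)\ge g(v_s)-2d_s-\ell_s(y),$$
$$2\langle v_s-v_{s-1},v_s-y\rangle=d_s^2+\|v_s-y\|^2-\|v_{s-1}-y\|^2 .$$
The second line uses $\ell_s(v_s)\ge g(v_{s-1})-d_s\ge g(v_s)-2d_s$. Multiplying by $s$, we get
$$s\big[\langle By,v_s-y\rangle+\Lambda(g(v_s)-\ell_s(y))\big]\le c_s+\tfrac\beta2\big[s(s-1)\|v_{s-1}-y\|^2-s(s+1)\|v_s-y\|^2\big],$$
where $c_s=s\big(2\Lambda d_s-\tfrac\beta2(s-1)d_s^2\big)$.

For $s\ge2$, maximizing over $d_s$ gives $c_s\le2s\Lambda^2/(\beta(s-1))\le4\Lambda^2/\beta$. For $s=1$, we have $-\Lambda u_1\in Bv_1+N_{K_t}(v_1)$. Lemma 2.1(b) and (c) then give $d_1\le\Lambda/\beta$, so $c_1\le2\Lambda^2/\beta$.

Sum over $s$. The last bracket telescopes to a nonpositive number. Dividing by $n(n+1)/2$ and using the convexity of $g$ proves the first inequality in (3.3). The second follows from
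$$8\Big(\frac{17}{16}\Big)^2\cdot\frac1{578}=\frac1{64}.\qquad\square$$

**Theorem 3.3.** *Under Assumption 3.1, Algorithm 3.1 performs at most $772\,r^2/\varepsilon^2$ rounds and returns an $\varepsilon$-solution $x$. With rule (a), the constraints defining $K_T$ form an $\varepsilon$-core with solution $x$. With rule (b), $K_T$ is an intersection of at most $T$ half-spaces.*

*Proof.* We have $\ell_s\le g_{i_s}\le g$ and $g(z_{t+1})\ge0$. Hence, under either rule, $K_{t+1}$ contains $\Omega$ and $z_{t+1}$, and $\bar\ell\le g(z_{t+1})$ on $K_{t+1}$. We claim that
$$g(z_t)\le\varepsilon-\tau_t,\qquad\Gamma(z_t,K_t)\le\tfrac\beta4r_t^2\qquad(0\le t\le T). \tag{3.4}$$
For $t=0$ this is (A3); the algorithm does not need to know $z_0$. Suppose that (3.4) holds for some $t<T$. Restricting (3.3) to $y\in K_{t+1}$ gives the second inequality for $t+1$.

For the first, take $y=(z_t+z_{t+1})/2\in K_t$ in (3.3). Then
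$$\langle By,z_{t+1}-y\rangle=-\langle By,z_t-y\rangle\ge-\tfrac\beta4r_t^2,\qquad\bar\ell(y)\le g(y)\le\tfrac12\big(g(z_t)+g(z_{t+1})\big).$$
Therefore
$$g(z_{t+1})-g(z_t)\le\frac{\beta(r_t^2+r_{t+1}^2)}{2\Lambda_t}=\frac{\tau_t}2,$$
which proves the claim.

By Lemma 2.1(c), $\|x-z_T\|\le r_T\le\tau_T$, so $g(x)\le\varepsilon$. Since $\Omega\subset K_T$, the point $x$ is an $\varepsilon$-solution. By (3.4), all the levels in Step 4 lie in $[0,\varepsilon]$.

Finally, $r_t/\tau_t>1$ for $t<T$. Stage $t$ thus takes $n_t+1\le579\cdot4^{-t}r^2/\varepsilon^2$ rounds, and these numbers sum to at most $772\,r^2/\varepsilon^2$. $\square$

**Remark 3.2.** By Lemma 2.4, the outputs for $\varepsilon=2^{-j}$ converge in norm to the solution of (1.1). Theorem 3.3 counts rounds only. The coordinator's subproblems are assumed to be solved exactly; with rule (b), they involve only $B$ and $O(\log(r/\varepsilon))$ half-spaces.

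For a split constraint, a round uses a projection onto the single set $Q_j$. For an equilibrium constraint, it uses a projection onto $E_i$ or a maximization of $f_i(\cdot,v)$ over $C_i$. This is in general more demanding than the extragradient step of [6].

We now let the constraints be random. Let $(\Xi,\mathbb P)$ be a probability space, let each $g_\xi$ be convex and 1-Lipschitz, and put $\Omega=\bigcap_{\xi}\{g_\xi\le0\}$. The *risk* of a point $x$ is
$$V(x)=\mathbb P\{\xi:g_\xi(x)>\varepsilon\}.$$
We fix a rule that chooses $u\in\partial g_\xi(v)$ as a function of $(\xi,v)$. As usual in this setting [7], all quantities are assumed measurable.

**Theorem 3.4.** *Assume (A1), and (A3) for this set $\Omega$. Let $x$ be the output of Algorithm 3.1 for $n$ independent samples $g_{\xi_1},\dots,g_{\xi_n}$. Then $\langle Bx,y-x\rangle\ge0$ for all $y\in\Omega$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
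$$V(x)\le\frac3n\Big(\frac{772\,r^2}{\varepsilon^2}+\Big\lceil\ln\frac1\delta\Big\rceil\Big).$$

*Proof.* Every finite sample satisfies Assumption 3.1 with the same $r$, so the first claim follows from Theorem 3.3. For the second we use the counting method for stable compression schemes; compare [8, 20, 26].

Let $k$ be the number of rounds, which depends only on $r/\varepsilon$, and put $q=\lceil\ln(1/\delta)\rceil$. Draw $n+q$ samples. For a set $J$ of $q$ indices, let $x_J$ be the output for the other $n$ samples, kept in their order. Call $J$ *bad* if $g_{\xi_j}(x_J)>\varepsilon$ for all $j\in J$. Each $J$ is bad with probability $\mathbb E\,V(x)^q$.

Fix the samples, and encode a bad set $J$ by a binary word as follows. Start the algorithm with all $n+q$ constraints. Whenever a round is about to select an index in $J$, write 1, delete that index, and repeat the selection. When it selects an index outside $J$, write 0 and proceed.

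Let $F$ be the set of indices that are never deleted. Every accepted index lies outside $J$ and was the least maximizer in a family containing $F$. So this run is the run of the algorithm on $F$, and also its run on the complement of $J$. Its output is therefore $x_J$, and Theorem 3.3 gives $g_{\xi_i}(x_J)\le\varepsilon$ for all $i\in F$. Since $J$ is bad, all its elements were deleted.

The word thus has exactly $q$ ones and $k$ zeros. It determines the run, and hence $J$. There are consequently at most $\binom{k+q}q$ bad sets, and
$$\mathbb E\,V(x)^q\le\binom{k+q}q\Big/\binom{n+q}q\le\Big(\frac{k+q}n\Big)^q .$$
By Markov's inequality, $V(x)>3(k+q)/n$ has probability at most $3^{-q}\le\delta$. $\square$

## 4. ILLUSTRATION

The first three examples are feasibility problems, that is, instances of (1.1) with $f_i\equiv0$ and no split constraint. In each of them $g_i=d(\cdot,C_i)$ and $\beta=1$.

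**Example 4.1 (the order $r^2/\varepsilon^2$ is optimal).** Let $r>\varepsilon$ and $n=\lceil r^2/\varepsilon^2\rceil-1$. In $\mathbb R^n$, take $Bx=x$ and $C_i=\{x:x_i\ge r/\sqrt n\}$. Condition (A3) holds with $z_0=(r/\sqrt n)(1,\dots,1)$.

If $j\notin I$, the reduced feasible set is invariant under translation along the $j$-th axis, whatever the margins. Its solution then has $x_j=0$, so $g_j(x)=r/\sqrt n>\varepsilon$. Hence every $\varepsilon$-core has $n\ge r^2/\varepsilon^2-1$ elements.

**Example 4.2 (margins are necessary).** Regard $\Pi=\{x\in\mathbb R^n:\sum_jx_j=1\}$ as a Euclidean space with origin at its barycentre. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto $\{h:\sum_jh_j=0\}$. Define a triangular matrix, of the kind used by Murty [27], by $Ue_k=-2\sum_{j<k}e_j$. Put
$$Bx=PUx,\qquad C_j=\{x\in\Pi:x_j\le0\},\quad j=1,\dots,n-1 .$$
If $\sum_jh_j=0$, then $\langle Uh,h\rangle=-2\sum_{j<k}h_jh_k=\|h\|^2$. So $B$ is 1-strongly monotone. Also $e_n\in\Omega$ and $Be_n=2Pe_n$, so (A3) holds with $r=2$.

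Let $I$ be a proper subset of $\{1,\dots,n-1\}$, and let $k$ be the least index missing from it. The point $e_k$ belongs to $\bigcap_{i\in I}C_i$, and every $y$ in this set satisfies
$$\langle Be_k,y-e_k\rangle=-2\sum_{j<k}y_j\ge0 .$$
Thus $e_k$ solves the reduced problem, while $d(e_k,C_k)\ge1$. For $\varepsilon=1/2$, a core with zero margins needs all $n-1$ constraints. By Theorem 3.1, 64 constraints suffice with margins, for every $n$.

**Example 4.3 (the classical scenario solution is not dimension-free).** Fix a sample size $n$ and an integer $N>n$. Take an orthonormal basis consisting of $e_0$ and vectors $e_I$ indexed by the $n$-element subsets $I$ of $\{1,\dots,N\}$. Put
$$Bx=x-e_0,\qquad C_i=\operatorname{span}\{e_0+e_I:i\in I\}.$$
Then $\Omega=\{0\}$ and $r=1$. Sample $n$ indices uniformly. With probability at least $1-n^2/N$ they are distinct and form a set $I$.

In that case $\bigcap_{i\in I}C_i$ is the line through $e_0+e_I$, and the solution of the unrelaxed sampled problem is $(e_0+e_I)/2$. Its distance from every $C_j$ with $j\notin I$ is at least $1/2$. For $\varepsilon<1/2$, its risk is therefore $1-n/N$, in contrast with Theorem 3.4.

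**Remark 4.1.** The order in Theorem 3.4 is optimal among all estimators. Let $d=\lfloor r^2/(4\varepsilon^2)\rfloor\ge2$. In $\mathbb R^d$, take $Bx=x$ and $g_j(x)=2\varepsilon-\sigma_jx_j$, with unknown signs $\sigma_j$. Condition (A3) holds with $z_0=2\varepsilon\sigma$.

If $g_j(x)\le\varepsilon$, then $x_j$ has sign $\sigma_j$. An estimator with risk at most $\alpha$ therefore learns an arbitrary labelling of $d$ points with error at most $\alpha$. For $\alpha\le1/8$ and $\delta\le1/100$, doing so for every distribution with confidence $1-\delta$ requires at least a constant multiple of $(d+\ln(1/\delta))/\alpha$ samples [28].

**Example 4.4.** In the numerical example of [6], the point $p=(1,-1,1,-1,1)$ is projected onto a set defined by five constraints. With the data as printed there, the condition $Ax\in Q_1$ reads
$$\langle(4,-2,3,-1,8),x\rangle\le1 .$$
The projection of $p$ onto this half-space is $\frac1{94}(26,-60,43,-77,-42)$, and it satisfies the other four constraints. So this one constraint is a core with $\varepsilon=0$, and it certifies the exact solution. At the point reported in [6], the left-hand side is about $1.52$, so that point is not feasible for the printed data.

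## 5. CONCLUSION

We determined, up to a constant factor, how many lower-level constraints are needed to certify an approximate solution of (1.1). The results are as follows.

(i) Under Assumption 3.1, the worst-case size of a smallest $\varepsilon$-core lies between $r^2/\varepsilon^2-1$ and $4r^2/\varepsilon^2$. With zero margins it is unbounded.

(ii) For a continuous monotone operator on a set of diameter $R$, a perturbation of norm $\delta$ permits a reduction to $O((R/\varepsilon)^2)$ constraints, up to a factor cubic in $\log(\|Bz_0\|/\delta)$.

(iii) Given first-order information on the constraints and exact auxiliary solves, Algorithm 3.1 finds a core of optimal order. Its number of rounds is independent of $N$, $M$, the dimension, and any Lipschitz constant of $B$.

(iv) For sampled constraints, the same method attains the optimal risk of order $(r^2/\varepsilon^2+\ln(1/\delta))/n$.

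We do not know the best constant in (i), or whether the logarithmic factor in (ii) is necessary.
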